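# Speed-driven plasticity can drive the frequency to infinity: a sharp threshold and elliptic chirps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When synapses are driven by the speed of neural activity, faster activity builds stronger synapses, which can make the activity faster still. Wen and Huang recently found that such plasticity selects a finite preferred frequency in a random tanh network. Here we ask whether the frequency can instead diverge while every neuronal current stays bounded, and we prove three results. First, this is impossible for plasticity strength $\lambda\le2$, whatever the network size, baseline connectivity and synaptic timescale. Second, the threshold is sharp. For every $\lambda>2$, suitable networks of even size have solutions that stay close to a Jacobi elliptic waveform while their frequency grows exponentially. Third, in explicit parameter ranges, large Gaussian networks of even size have open sets of such solutions, which a designed transient input can reach. These ranges include gains below the chaos transition.

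*Introduction.*— Random recurrent networks pass from rest to chaos when their gain $g$ exceeds one [1], and ongoing Hebbian plasticity reshapes this picture [2]. With bounded firing rates and synaptic decay, Hebbian weights are automatically bounded. There is no such guarantee for rules driven by a time derivative of the activity [3,4], because a bounded signal can be arbitrarily fast. For one such rule, Wen and Huang [5] developed a stationary mean-field theory. They found that the transition stays at $g=1$ and that positive plasticity produces a preferred frequency. In related work, the stability of differential Hebbian learning was analyzed in driven linear networks [6], and other rules were shown to imprint limit cycles of finite frequency [7,8]. In particular, Ref. [7] stores a plane in an antisymmetric rank-two coupling, a structure that also appears below. Gradient descent in a noisy linear network can send a relaxation rate to infinity [9]. These works do not address whether an autonomous plastic network can accelerate forever at bounded amplitude.

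Here we show that the network of Ref. [5] can do so, and that the threshold for the plasticity strength is exactly two. We give the amplitude, waveform and growth rate of the accelerating solutions, together with a criterion for their stability in all $N+N^2$ variables. The criterion can be met at the gain and timescale used in Ref. [5], and also at gains where the resting state is linearly stable. The proofs use no mean-field approximation.

*Model.*— The currents $x\in\mathbb R^N$ and the couplings $J=J_0+J_1$ obey [5]

$$\dot x=-x+J\phi,\qquad \tau\dot J=-J+J_0+\frac{\lambda}{N}\,\dot x\,\phi^\top ,\tag{1}$$

where $\phi_j=\phi(x_j)=\tanh x_j$ and $\tau>0$ is the synaptic timescale. The vector field grows at most linearly, so solutions exist for all time. The initial state is arbitrary. So is the baseline $J_0$, unless we call it *Gaussian*, meaning that its entries are independent $\mathcal N(0,g^2/N)$ variables.

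We call a solution a *chirp* if $x(t)$ is bounded on $t\ge0$ and $\dot x(t)$ is unbounded.

The drive of a self-coupling is a total derivative. Put $\Phi=\log\cosh$, and define $\mu_j$ by the first equation below. The second then follows from Eq. (1):

$$J_{jj}=(J_0)_{jj}+\frac{\lambda}{N\tau}\,[\Phi(x_j)-\mu_j],\qquad \tau\dot\mu_j=-\mu_j+\Phi(x_j).\tag{2}$$

*Bounded currents imply bounded synapses up to $\lambda=2$.*— By Eq. (2), the diagonal of $J$ is bounded whenever $x$ is. We show that $J$ can then diverge only by growing in two directions at once. The two directions share one plastic drive, and each has its own decay. This is the origin of the number two.

**Theorem 1.** *Let $N$, $J_0$, $\tau>0$ and $\lambda\in\mathbb R$ be arbitrary, and suppose that $x(t)$ is bounded. With $\lambda_+=\max(\lambda,0)$, set*

$$\bar q=\limsup_{T\to\infty}\,\sup_{t\ge0}\frac1{NT}\int_t^{t+T}|\phi|^2ds,\qquad \gamma_0=\frac{\lambda_+\bar q/2-1}{\tau}.$$

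*Then $|\dot x(t)|+\|J(t)\|=O(e^{\sigma t})$ for every $\sigma\ge0$ with $\sigma>\gamma_0$. In particular, if $\lambda\le2$, then $\dot x$ and $J$ are bounded.*

*Proof.* Constants may depend on the solution. Let $S(t)=1+\sup_{s\le t}e^{-\sigma s}\|J(s)\|$. The rows of $J$, written as column vectors, satisfy

$$\tau\dot r_i=-r_i+\tfrac\lambda N\phi\phi^\top r_i+O(1).$$

Hence the matrix of minors $\Delta=r_ir_j^\top-r_jr_i^\top$ obeys a second compound equation [10],

$$\tau\dot\Delta=-2\Delta+\tfrac\lambda N(\phi\phi^\top\Delta+\Delta\phi\phi^\top)+O(\|J\|).$$

The nonzero singular values of an antisymmetric matrix come in pairs, so $2|\Delta\phi|^2\le\|\Delta\|_F^2|\phi|^2$. Therefore

$$\frac\tau2\frac{d}{dt}\|\Delta\|_F^2\le\Big(\frac{\lambda_+|\phi|^2}{N}-2\Big)\|\Delta\|_F^2+C\|J\|\,\|\Delta\|_F .$$

For $\gamma_0<\sigma'<\sigma$, Gronwall's inequality gives

$$\|\Delta(t)\|_F\le Ce^{2\sigma't}+C\int_0^te^{2\sigma'(t-s)}\|J(s)\|\,ds\le Ce^{2\sigma t}S(t).$$

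Differentiating Eq. (1) gives $\ddot x_i=\sum_{j,l}J_{ij}J_{jl}\,\phi'(x_j)\phi_l+O(1+\|J\|)$. Now

$$J_{ij}J_{jl}=(J_{ij}J_{jl}-J_{il}J_{jj})+J_{il}J_{jj}.$$

The bracket is a minor, and $J_{jj}$ is bounded. Thus $|\ddot x(t)|\le Ce^{2\sigma t}S(t)$.

For $t\ge1$ and $0<\delta\le1$, Taylor's formula gives Landau's inequality,

$$|\dot x(t)|\le \frac{2}{\delta}\sup|x|+\delta\sup_{[t-\delta,t]}|\ddot x|.$$

Taking $\delta=e^{-\sigma t}S(t)^{-1/2}$ yields $|\dot x(t)|\le Ce^{\sigma t}S(t)^{1/2}$. Equation (1) also implies $\|J(t)\|\le C+C\sup_{s\le t}|\dot x(s)|$. Hence $S\le CS^{1/2}$, so $S$ is bounded.

Finally, bounded currents have $\bar q<1$. For $\lambda\le2$ we may therefore take $\sigma=0$. ∎

*Stronger plasticity produces a chirp.*— From now on $N=2n$ is even. A *pattern* is a matrix $U\in\{0,\pm1\}^{N\times2}$ with one nonzero entry in each row and $n$ in each column. It divides the neurons into two equal groups and gives each neuron a sign. Set

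$$\Pi=UU^\top/n,\qquad \beta=\tfrac12\operatorname{tr}(\Pi J_0),\qquad L_*=(I-\Pi)J_0(I-\Pi),$$

and let $\nu$ be the spectral radius of $L_*$.

The two groups will follow the planar Hamiltonian flow

$$\frac{dy}{d\theta}=\mathcal R\nabla[\Phi(y_1)+\Phi(y_2)],\qquad \mathcal R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Write $u=\tanh y_1$ and $v=\tanh y_2$. On the orbit $y_h$ of energy $h>0$ we have $(1-u^2)(1-v^2)=1-m$, where $m=1-e^{-2h}$. Thus $(dv/d\theta)^2=(1-v^2)(m-v^2)$, and

$$(u,v)=\sqrt m\,\big(\operatorname{cd}(\theta|m),\ \operatorname{sn}(\theta|m)\big).$$

Let $K,E$ be the complete elliptic integrals with parameter $m$, regarded as functions of $h$. The period is $4K$. With $D=\Phi(y_1)-\Phi(y_2)$, the averages over a period are

$$\begin{gathered}\langle u^2\rangle=\langle v^2\rangle=q:=1-\frac EK,\qquad \langle y_1u\rangle=\langle y_2v\rangle=Y:=\frac1K\int_0^hK\,dh',\\ \langle D\,(u^2-v^2)\rangle=2\langle u^2v^2\rangle=2(2q-m).\end{gathered}\tag{3}$$

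The first formula is the standard mean of $m\operatorname{sn}^2$. The second holds because $\oint y_1dy_2$ is the enclosed area, whose $h$-derivative is the period. The third follows by parts from $d(uv)/d\theta=u^2-v^2$ and $dD/d\theta=-2uv$.

Define

$$\begin{gathered}F(h)=\beta q+\frac\lambda\tau\Big(q-\frac m2\Big)-Y,\qquad \gamma=\frac{\lambda q/2-1}{\tau},\\ \chi=2-2\beta(1-q)-\frac\lambda\tau(m-q).\end{gathered}\tag{4}$$

**Theorem 2.** *Suppose that a pattern $U$ and an energy $h>0$ satisfy*

$$F(h)=0,\qquad \gamma>0,\qquad \nu(1-q)<1,\qquad \chi\notin\{0,\gamma\}.$$

*For every $\delta\in(0,\gamma)$, there are a solution of Eq. (1), a phase $\theta(t)$ and constants $c,C>0$ such that, for all $t\ge0$,*

$$|x(t)-Uy_h(\theta(t))|<\delta,\qquad ce^{(\gamma-\delta)t}\le\ \dot\theta,\ |\dot x|,\ \|J\|\ \le Ce^{(\gamma+\delta)t}.\tag{5}$$

*If $\chi>\gamma$, this holds for a nonempty open set of initial states $(x,J)$. From any state with $J_1=0$, the network can be brought into this set by an input of finite duration added to the neuronal equation.*

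We call the chirps *stable* when $\chi>\gamma$. Note that $\gamma$ is the bound $\gamma_0$ of Theorem 1 evaluated at $\bar q=q$. The next two sections prove Theorem 2. An averaging lemma and the construction of the input are given in the Supplemental Material (SM).

*Fast–slow reduction.*— Equation (1) is equivariant under signed permutations of the neurons. We may therefore assume that the first $n$ rows of $U$ are $(1,0)$ and the others are $(0,1)$. Put $k=\lambda/2$ and

$$y=U^\top x/n,\qquad W=U^\top J,\qquad M=WU/n.$$

Where $M$ is invertible, define

$$P=JUM^{-1},\qquad \xi=x-Py,\qquad L=J-PW/n.$$

The columns of $P$ span the moving plane of oscillation. These variables satisfy $U^\top P=nI$, $U^\top\xi=0$, $U^\top L=0$ and $LU=0$. With

$$\Gamma=(I-PU^\top/n)J_0+\tfrac kn(L\phi-\xi)\phi^\top,$$

Eq. (1) becomes exactly

$$\begin{aligned}\dot y&=-y+W\phi/n, &\tau\dot W&=-W+U^\top J_0+k\dot y\phi^\top,\\ \dot\xi&=-\xi+L\phi-\dot Py, &\tau\dot L&=-L+\Gamma-\tau\dot PW/n,\\ \tau\dot P&=\Gamma UM^{-1}.\end{aligned}\tag{6}$$

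The last equation follows from $\dot LU=0$.

Let $p_j^\top$ be the rows of $P$, and decompose the columns of $W$ as

$$w_j=\omega a_j\mathcal Rp_j+d_j\frac{p_j}{|p_j|^2},\qquad \sum_ja_j=N.$$

Since $d_j=p_j\cdot w_j=n(J-L)_{jj}$, Eq. (2) gives

$$d_j=n(J_0-L)_{jj}+\frac k\tau[\Phi(x_j)-\mu_j].\tag{7}$$

We work where $y$ is near the orbit $y_h$, the tuple $(P,a,\xi,L,\mu)$ is near $(U,\mathbf 1,0,L_*,\tfrac h2\mathbf 1)$, and $\varepsilon=1/\omega>0$ is small. With $A=\operatorname{diag}(a)$, the matrix $M=\omega[\mathcal RP^\top AU/n+O(\varepsilon)]$ is invertible there. The formulas $x=Py+\xi$ and $J=PW/n+L$ invert the change of variables. Thus $(y,P,a,\xi,L,\mu,\omega)$ are coordinates on an open set of states.

In this region $\dot P=O(\varepsilon)$, and

$$\dot y=\omega\mathcal R\nabla_yH+f,\qquad H=\frac1n\sum_ja_j\Phi(p_j\cdot y+\xi_j),\qquad f=-y+\frac1n\sum_j\frac{d_j\phi_jp_j}{|p_j|^2}.\tag{8}$$

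Let $b_j=\phi_j\,p_j\cdot\nabla_yH/|p_j|^2$ and $\bar b=\sum_jb_j/N$. Differentiating $\omega a_j=w_j\cdot\mathcal Rp_j/|p_j|^2$ gives $\tau\frac{d}{dt}(\omega a_j)=\omega(kb_j-a_j)+O(1)$. Hence

$$\tau\dot\omega/\omega=k\bar b-1+O(\varepsilon),\qquad \tau\dot a_j=k(b_j-\bar b\,a_j)+O(\varepsilon).\tag{9}$$

All remainders are smooth up to $\varepsilon=0$.

The large term in Eq. (8) conserves $H$. Since $y\cdot\nabla_yH>0$, we can replace $y$ by $H$ and the polar angle $\vartheta$ of $y$. With $z=(\xi,a,L,H,\mu)$, the system takes the form

$$\dot z=Z,\qquad \dot P=O(\varepsilon),\qquad \dot\vartheta=\omega V,\qquad \dot\omega=\omega G,\tag{10}$$

where $Z,V,G$ are smooth in $(z,\vartheta,P,\varepsilon)$ and $V>0$.

Let $\bar Z(z,P)$ and $\bar G(z,P)$ be the averages at $\varepsilon=0$ with weight proportional to $d\vartheta/V$. These are time averages over the fast Hamiltonian orbit. We study them at $P=U$, near $z_*=(0,\mathbf 1,L_*,h,\tfrac h2\mathbf 1)$.

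*Stability of the chirp.*— We show that $\bar Z(z_*,U)=0$ and that its Jacobian in $z$ is block triangular, with the following four blocks.

(i) *Transverse currents.* Since $\phi(Uy)=U\phi(y)$ and $LU=0$,

$$\dot\xi=-\xi+L[\phi(Uy+\xi)-\phi(Uy)].$$

This vanishes at $\xi=0$ for all values of the other variables. Its averaged linearization is $-I+(1-q)L_*$, which is stable because $\nu(1-q)<1$. We may now set $\xi=0$.

(ii) *Column weights.* Write the two group means of $a$ as $1\pm\rho$. Then $H=\Phi(y_1)+\Phi(y_2)+\rho D$, and $b_j$ equals $(1+\rho)u^2$ in the first group and $(1-\rho)v^2$ in the second. In particular, $\bar G(z_*,U)=\gamma$.

By Eq. (9), deviations of $a_j$ from their group mean have eigenvalue $-kq/\tau<0$, while

$$\tau\dot\rho=\tfrac k2(1-\rho^2)(u^2-v^2).\tag{11}$$

The averaged equation for $a$ does not involve $L$ or $\mu$, and it vanishes at $a=\mathbf 1$ for every $H$.

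To find the sign of the remaining eigenvalue, let $\mathcal I(\rho,h)=\int_{H\le h}(u^2-v^2)\,dy$, and let $T$ be the period. The coarea formula gives $\partial_h\mathcal I=T\langle u^2-v^2\rangle$ and $\partial_\rho\mathcal I=-T\langle D(u^2-v^2)\rangle$. Equating mixed derivatives at $\rho=0$ and using Eq. (3),

$$T\,\partial_\rho\langle u^2-v^2\rangle=-2\,\partial_h\big(T\langle u^2v^2\rangle\big)=-8\,\partial_h\int_0^{\pi/2}\frac{m^2\sin^2\varphi\cos^2\varphi}{(1-m\sin^2\varphi)^{3/2}}\,d\varphi<0.$$

This block is therefore stable, and we may set $a=\mathbf 1$.

(iii) *Transverse couplings.* Now $\Gamma=(I-\Pi)J_0$ and $UM^{-1}W/n=\Pi$. Equation (6) reduces to $\tau\dot L=-L+L_*$, which is stable. We may set $L=L_*$.

(iv) *Amplitude.* By Eq. (8),

$$\dot H=\dot\rho D-y_1u-y_2v+\frac1n\sum_jd_j\phi_j^2 .$$

Put $\bar\mu=\sum_j\mu_j/n$. By Eqs. (3) and (11), the first term averages to $\frac k\tau(2q-m)$. For the last term we use Eq. (7), the identity $\operatorname{tr}(J_0-L_*)=2\beta$, and

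$$u^2\Phi(y_1)+v^2\Phi(y_2)=\tfrac12(u^2+v^2)H+\tfrac12(u^2-v^2)D.$$

Its average is $2\beta q+\frac k\tau[q(H-\bar\mu)+2q-m]$. With $q$ and $m$ evaluated at energy $H$, the averaged equations are

$$\dot H=2F(H)+\frac{kq}{\tau}(H-\bar\mu),\qquad \tau\dot\mu_j=-\mu_j+\frac H2.\tag{12}$$

Their right sides vanish at $z_*$, and differences between the $\mu_j$ decay at rate $1/\tau$.

In the variable $h$, the standard derivative formulas for $K$ and $E$ read

$$K'=K(1-q/m),\qquad (Kq)'=K(1-q),\qquad (Km)'=K(2-m-q).$$

At a zero of $F$ they give $2F'=2(KF)'/K=-\chi$. The Jacobian in $(H,\bar\mu)$ is therefore

$$\begin{pmatrix}-\chi+kq/\tau&-kq/\tau\\ 1/\tau&-1/\tau\end{pmatrix},$$

with trace $\gamma-\chi$ and determinant $\chi/\tau$.

Thus $z_*$ is hyperbolic when $\chi\notin\{0,\gamma\}$, and it is a sink when $\chi>\gamma$. Lemma A of the SM provides solutions for which $(z,P,\varepsilon)$ stays arbitrarily close to $(z_*,U,0)$ and $\omega$ grows at a rate arbitrarily close to $\gamma$. For a sink, it provides an open set of them.

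Let $\theta$ be the parameter of the point of $y_h$ with polar angle $\vartheta$. Then $x=Py+\xi$ is close to $Uy_h(\theta)$, and $\dot\theta$, $|\dot x|$ and $\|J\|$ are all comparable to $\omega$. This proves Eq. (5). Section B of the SM constructs the input. ∎

*Results.*— We now verify the hypotheses of Theorem 2. "With high probability" means with probability tending to one as $N\to\infty$ through even values, with the other parameters fixed.

**Theorem 3.** *Let $N$ be even.*

*(a) Sharp threshold. For every $\tau>0$, a chirp exists for some baseline $J_0$ if and only if $\lambda>2$.*

*(b) Every baseline. For each $C>0$ there is $\tau_0>0$, independent of $N$, with the following property. If $\|J_0\|\le C$, $\tau<\tau_0$ and $\lambda=2+2\tau$, then every pattern carries stable chirps.*

*(c) Gaussian baselines. Given $\lambda>2$ and $\tau>0$, for every sufficiently large $g$ chirps exist with high probability. They can be taken stable if $\lambda<2+2\tau$.*

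*(d) Gaussian baselines at $\tau=2.5$. Stable chirps exist with high probability for $g=2$ and $3\le\lambda\le6$, and also for $0.94\le g\le1.5$ and $\lambda=6$.*

*Proof.* As $h\to\infty$, we have $E\to1$ and $K=h+\log4+o(1)$. Hence $1-q\sim1/h$ and $Y\sim h/2$.

(a) Necessity is Theorem 1. For $\lambda>2$, solve $F=0$ for $\beta$:

$$\beta(h)=\frac{Y-(\lambda/\tau)(q-m/2)}{q}.\tag{13}$$

Along this curve, as $h\to\infty$,

$$\beta\sim h/2,\qquad \chi\to1,\qquad \gamma\to(\lambda/2-1)/\tau>0.$$

As $h\to0$, we have $Y\sim q\sim m/2$, so $\beta\to1$ and $\chi-\gamma\to1/\tau$. The analytic function $\chi-\gamma$ therefore has only isolated zeros. Choose a large $h$ that is not one of them, and take $J_0=\beta(h)\Pi$. Then $\nu=0$ and Theorem 2 applies.

(b) Every pattern has $|\beta|,\nu\le C$. By Eq. (3), $q-m/2$ is positive, and it tends to $1/2$ as $h\to\infty$. Hence $F(1)>0$ for small $\tau$, while $F(h)\to-\infty$ as $h\to\infty$. So there is a root $h>1$.

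As $\tau\to0$, the equation $F=0$ forces $h\to\infty$, and then $h\sim2/\tau$, uniformly in $|\beta|\le C$. Consequently

$$\gamma=q-\frac{1-q}{\tau}\to\frac12,\qquad \chi\to1,\qquad \nu(1-q)\to0.$$

(c) Lemma C of the SM shows that, for any $b\in[0,1.07g]$, a Gaussian baseline has a pattern with $\beta=b+o(1)$ and $\nu\le g+o(1)$. Since $F'=-\chi/2\ne0$, the root $h$ and the other conditions persist under a small change of $\beta$. It thus suffices to find a point of the curve (13) with $\gamma>0$, $\chi\notin\{0,\gamma\}$ and

$$0\le\beta(h)\le1.07g,\qquad g(1-q)<1.\tag{14}$$

For large $g$, choose $h\in[1.5g,1.5g+1]$ with $\chi\ne\gamma$. Then $\beta/g\to3/4$ and $g(1-q)\to2/3$, so Eq. (14) holds. If $\lambda<2+2\tau$, the limits in (a) give $\chi>\gamma$.

(d) The derivative $K'=\int_0^{\pi/2}\cos^2\varphi\,(1-m\sin^2\varphi)^{-1/2}d\varphi$ increases with $h$, so $K$ is convex. The trapezoid rule and the inequality $y\tanh y\ge\tanh^2y$ then give

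$$q\le Y\le \frac{h\,(K+\pi/2)}{2K}.$$

Inserting the values of $K$ and $E$ into Eqs. (4) and (13) yields the following bounds.

| $m$ | $K$ | $E$ | $q$ | $Y$ at most | $\lambda$ | $\beta$ lies in | $\gamma$ | $\chi$ exceeds |
|---|---|---|---|---|---|---|---|---|
| 0.98 | 3.354141 | 1.028595 | 0.693336 | 1.437 | 3 | (0, 1.721) | 0.0160 | 0.60 |
| 0.98 | 3.354141 | 1.028595 | 0.693336 | 1.437 | 6 | (0, 1.369) | 0.4320 | 0.47 |
| 0.64 | 1.995303 | 1.276350 | 0.360323 | 0.4565 | 6 | (0, 0.999) | 0.0324 | 0.05 |

In each row $\chi>\gamma>0$. The first two rows satisfy Eq. (14) at $g=2$. They cover all $\lambda\in[3,6]$, because $\beta$, $\gamma$ and $\chi$ are affine in $\lambda$ at fixed $m$. The last row satisfies Eq. (14) for $0.94\le g\le1.5$. ∎

The values $(g,\tau)=(2,2.5)$ are those of Fig. 1 in Ref. [5]. For $g<1$, the resting state is linearly stable with high probability, whatever $\lambda$ is [5]. Part (d) shows that at $\lambda=6$ and $0.94\le g<1$ it coexists with an open set of solutions whose synapses diverge.

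*Concluding remarks.*— In this work we found when saturation and synaptic decay suffice to control a speed-driven rule. Up to $\lambda=2$, bounded currents guarantee bounded synapses. Above this value, suitable networks keep an almost fixed waveform while their synapses and frequency grow exponentially. A measurement of the activity variance alone would miss this divergence.

Our results are consistent with the local and stationary analysis of Ref. [5], since the chirps start with a large plastic component. We have not shown that they are reached without input from $J_1=0$, and the open sets and inputs we construct may depend on $N$. Theorem 1 also says nothing about solutions whose currents diverge.

## Supplemental Material

### A. Averaging with a growing frequency

The following lemma combines first-order averaging [11] with Ważewski's retraction argument [12].

**Lemma A.** *In Eq. (10), suppose that $\bar Z(z_*,U)=0$, that $\bar G(z_*,U)=\gamma>0$, and that $\mathcal A=D_z\bar Z(z_*,U)$ has no eigenvalue on the imaginary axis. For every $\delta>0$, some solution satisfies*

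$$|z-z_*|+|P-U|+\varepsilon<\delta,\qquad \Big|\log\frac{\omega(t)}{\omega(0)}-\gamma t\Big|\le\delta(1+t)$$

*for all $t\ge0$. If all eigenvalues of $\mathcal A$ have negative real part, this holds for every solution with $(z,P,\varepsilon)$ initially close enough to $(z_*,U,0)$.*

*Proof.* Choose smooth functions $\psi,\psi_0$ of $(z,\vartheta,P)$, periodic in $\vartheta$, such that $V\partial_\vartheta\psi=Z-\bar Z$ and $V\partial_\vartheta\psi_0=G-\bar G$ at $\varepsilon=0$. The near-identity change $\zeta=z-z_*-\varepsilon\psi$ gives

$$\dot\zeta=\mathcal A\zeta+O(|\zeta|^2+|P-U|+\varepsilon),$$

$$\frac d{dt}(\log\omega-\varepsilon\psi_0)=\gamma+O(|\zeta|+|P-U|+\varepsilon).\tag{15}$$

Split $\zeta=\zeta_s+\zeta_u$ into stable and unstable parts. Choose inner products in which the quadratic form of $\mathcal A$ is negative definite on the first and positive definite on the second.

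Fix a small $r$, and start with $|\zeta_s|<r$, $|\zeta_u|\le r$ and $|P-U|,\varepsilon\le r^3$. As long as $|\zeta_s|,|\zeta_u|\le r$ and $|P-U|,\varepsilon\le r^2$, Eq. (15) gives $\varepsilon(t)\le2r^3e^{-\gamma t/2}$. Integrating $\dot P=O(\varepsilon)$ then gives $|P-U|\le Cr^3$. The bounds on $P$ and $\varepsilon$ therefore cannot be the first to fail.

The error in $\dot\zeta$ is thus $O(r^2)$. Hence $|\zeta_s|$ strictly decreases when it equals $r$, and $|\zeta_u|$ strictly increases when it equals $r$. If there is no unstable part, every such solution is trapped.

Otherwise, vary only $\zeta_u(0)$ in the closed ball of radius $r$. Suppose that every solution reaches $|\zeta_u|=r$. By transversality the hitting point depends continuously on $\zeta_u(0)$. This retracts the ball onto its boundary, which is impossible. So some solution is trapped.

Integrating Eq. (15) along a trapped solution, with $r$ small, completes the proof. ∎

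### B. A transient input starts the chirp

Any continuous, piecewise smooth path $x(t)$ can be imposed on the network. One solves the synaptic equation along the path and adds the input $\dot x+x-J\phi$ to the neuronal equation. Equation (2) remains valid.

Starting from $J_1=0$, move $x$ to $Uy_h(0)$ in unit time, and call the resulting plastic matrix $J'$. Then impose $x=Uy_h(\Omega s)$ for $0\le s\le T$. At the end,

$$J=J_0+e^{-T/\tau}J'+UM_1U^\top/n,$$

where

$$M_1=\frac{k\Omega}{\tau}\int_0^Te^{-(T-s)/\tau}\begin{pmatrix}-uv&-v^2\\u^2&uv\end{pmatrix}ds=kq\Omega\,(1-e^{-T/\tau})\,\mathcal R+O(1).$$

The last step is an integration by parts, since the periodic matrix has mean $q\mathcal R$.

For $T\ge1$ and large $\Omega$, the definitions now show that $\varepsilon$, $P-U$, $\xi$, $a-\mathbf 1$ and $H-h$ are all $O(1/\Omega)$. Moreover,

$$L=(I-\Pi)J(I-UM^{-1}W/n)=L_*+O(e^{-T/\tau}+1/\Omega).$$

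Equation (2) gives $\mu_j=h/2+O(e^{-T/\tau}+1/\Omega)$. For large $T$ and $\Omega$ the state lies in the open set of Lemma A, and the input can be switched off.

### C. Patterns in a Gaussian baseline

**Lemma C.** *Fix $g>0$ and $0\le b\le1.07g$. A Gaussian baseline has a pattern with $\beta=b+o(1)$ and $\nu\le g+o(1)$, in probability as $N\to\infty$ through even values.*

Besides the semicircle law and the convergence of its extreme eigenvalues, we use three published results.

1. *Ground-state energy* (Ref. [13], Theorem 1 and Corollary 2). The quantity $\max_{s\in\{\pm1\}^N}s^\top J_0s/N$ converges to $\sqrt2\,g\,e_*$, where
$$e_*=\inf_\eta\sup_X\Big\{\mathbb E\Big|B_1+\int_0^1\eta X\,dt\Big|-\frac12\int_0^1\eta\,(\mathbb EX_t^2+t)\,dt\Big\}.$$
Here $B$ is a Brownian motion, $X$ is progressively measurable with $|X|\le1$, and $\eta\ge0$ is nondecreasing, right-continuous and integrable.

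2. *Orthogonal peaks* (Ref. [14], Theorem 1 at zero field). For every $\epsilon>0$, with high probability there are sign vectors $s,s'$ with $|s\cdot s'|<\epsilon N$ whose energies are both within $\epsilon N$ of this maximum.

3. *Norms of powers* [15]. For a Gaussian baseline and each fixed $p$, $\|J_0^p\|\le(p+1)g^p+o(1)$ in probability.

*Proof of Lemma C.* We first need a rigorous lower bound on $e_*$, and obtain it by the known method of trial martingales [16,17]. Let $\tilde B$ be a Brownian motion and $c(s)=\frac2\pi\arcsin s$. Set

$$B_{c(s)}=\int_0^s\sqrt{c'}\,d\tilde B,\qquad X_{c(s)}=\mathbb E[\operatorname{sgn}\tilde B_1\mid\tilde B_s].$$

Then $B$ is a Brownian motion, and $X$ is a martingale in its filtration. The Gaussian arcsine formula gives $\mathbb EX_t^2=t$. In the variational formula, bound the absolute value below by $X_1$ times its argument. The terms containing $\eta$ cancel, leaving

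$$e_*\ge\mathbb E[X_1B_1]=\frac2\pi\int_0^1(1-s^2)^{-1/4}ds=0.7627\ldots$$

Thus $\sqrt2\,e_*>1.078$.

Next we adjust $\beta$. Take $s,s'$ from result 2, and flip at most $\epsilon N$ entries to make them orthogonal. This changes their energies by $O(\sqrt\epsilon\,N\|J_0\|)$. The vectors $(s\pm s')/2$ are now the columns of a pattern, and for small $\epsilon$

$$\beta=\frac{s^\top J_0s+s'^\top J_0s'}{2N}>1.07g.$$

The average of $\beta$ over all choices of row signs is $\operatorname{tr}J_0/N=o(1)$, so some choice has $\beta\le o(1)$. Flipping one row changes $\beta$ by $O(\|J_0\|/\sqrt N)$. By flipping rows one at a time, we pass through a pattern with $\beta=b+o(1)$.

Select the pattern $U$ whose $\beta$ is closest to $b$, breaking ties in a fixed order. It depends only on the symmetric part $J^{\rm s}$ of $J_0$, which is independent of the antisymmetric part $J^{\rm a}$.

It remains to bound $\nu$. Let the columns of $Q$ be an orthonormal basis of $\ker U^\top$, chosen as a function of $J^{\rm s}$ so that $\Lambda=Q^\top J^{\rm s}Q$ is diagonal and ordered. Define $Q_0$ and $\Lambda_0$ in the same way from a deterministic pattern. Both $\Lambda$ and $\Lambda_0$ interlace the spectrum of $J^{\rm s}$ with an index shift of at most two. The largest gap in that spectrum tends to zero, so $\|\Lambda-\Lambda_0\|\to0$.

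Conditionally on $J^{\rm s}$, the matrices $Q^\top J^{\rm a}Q$ and $Q_0^\top J^{\rm a}Q_0$ have the same law. Hence $Q^\top J_0Q$ is within $o(1)$ in norm of a matrix distributed as $Q_0^\top J_0Q_0$. The latter is orthogonally conjugate to a matrix of size $N-2$ with independent $\mathcal N(0,g^2/N)$ entries. By result 3,

$$\nu\le\|(Q^\top J_0Q)^p\|^{1/p}\le(p+1)^{1/p}g+o(1)$$

for every fixed $p$. Taking $p$ large proves the lemma. ∎
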